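# Resetting to the Minimizer: A Short Proof of Exact Coverage for HiGrad

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HiGrad procedure of Su and Zhu runs stochastic gradient descent (SGD) on a tree and turns the spread among its threads into a $t$-based confidence interval. Their main theorem states that this interval has asymptotically exact coverage for convex objectives that are strongly convex only near the minimizer. This paper gives a short, self-contained proof in the same generality. We compare SGD with an auxiliary chain that is sent to the minimizer whenever it leaves a large ball. One scalar recursion bounds both the probability that this ever happens and the mean squared error of the chain. One characteristic function computation then gives the normality and the independence of all segments of the tree. The proof uses no almost sure convergence, no stopping times, and no theorem about martingales.

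## 1 Introduction

When data arrive in a stream or are too numerous to store, statistical models are commonly fitted by stochastic gradient descent. To minimize $f(\theta)=\mathbb E f(\theta,Z)$ from observations $Z_1,Z_2,\ldots$, this method iterates

$$\theta_j=\theta_{j-1}-\gamma_j\,g(\theta_{j-1},Z_j),\tag{1}$$

where $g(\theta,Z)$ is an unbiased estimate of $\nabla f(\theta)$. To quantify the uncertainty of the output, Su and Zhu (2023) introduced HiGrad, which repeatedly splits the run (1) into several threads. They proved that a studentized average of the threads converges to Student's $t$ distribution.

The difficulty in their theorem is that its main hypotheses are local. Far from the minimizer $\theta^*$, the objective may grow only linearly, and the noise may have only two moments. The established approach has three stages:

1. Prove that $\theta_j\to\theta^*$ almost surely.
2. Derive a rate for the iterates, stopped on leaving a small ball after a late time.
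3. Linearize, truncate the noise, and apply the martingale central limit theorem.

Independence across segments is a further step.

This paper replaces that approach by a device we call *resetting*. Fix a large radius $R$, and run a copy of SGD that jumps to $\theta^*$ whenever it lands farther than $R$ from $\theta^*$. The copy exists only in the analysis, so it may use the unknown $\theta^*$. Each jump lowers the squared error by at least $R^2$, while the noise adds only a bounded amount in expectation over the whole run. Hence the copy differs from SGD with probability $O(R^{-2})$. The same inequality shows that its mean squared error is $O(\gamma_j)$. Since the copy is never stopped, it keeps producing noise with nearly the right covariance, and the characteristic function of that noise can be computed directly on the entire tree.

The underlying normality theory is due to Ruppert (1988) and Polyak and Juditsky (1992); see Chewi (2026, Section 12.3) for a recent exposition. Later results either rest on the first of the three stages or assume enough to avoid it. Fort (2015) works on the event that the iterates converge, and Lee et al. (2022) build on the Polyak–Juditsky proof. The SGD analyses of Zhu and Dong (2021), Li et al. (2022), and Zhu et al. (2024) assume global strong convexity. Li et al. (2026) obtain rates of convergence, taking a moment bound on the iterates as a hypothesis. Liu and Hu (2026) adapt HiGrad to private quantile regression.

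Several of our ingredients are old. Restarting an iterate that leaves a compact set is the stabilization method of Chen and Zhu (1986), and comparison with a truncated process goes back to Hodges and Lehmann (1956). Our bound on the probability of a reset is a form of the Lyapunov exit bound of Kushner (1967), and the induction for the rate is of the type introduced by Chung (1954). The linearization is the summation by parts used by Bach and Moulines (2011) and by Su and Zhu. Expanding a characteristic function one step at a time is the classical method behind martingale central limit theorems (see Hall and Heyde, 1980). Our contribution is the use of the reset chain to make these elementary steps suffice, which we have not seen elsewhere.

Section 2 states the results and reduces them to one lemma. Section 3 records some extensions, and Section 4 compares the argument with the original. The appendix proves the lemma in full.

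## 2 The HiGrad Interval

### 2.1 Problem statement

Let $f:\mathbb R^d\to\mathbb R$ have minimizer $\theta^*$, and let $Z_1,\ldots,Z_N$ be i.i.d. copies of $Z$. The measurable function $g$ satisfies $\mathbb E g(\theta,Z)=\nabla f(\theta)$. The target is $\mu^*=\mu(\theta^*)$, where $\mu$ is a real function differentiable at $\theta^*$. Write

$$\epsilon(\theta,z)=g(\theta,z)-\nabla f(\theta),\qquad V(\theta)=\mathbb E\,\epsilon(\theta,Z)\epsilon(\theta,Z)^\top,\qquad V=V(\theta^*),$$

$$H=\nabla^2f(\theta^*),\qquad W=H^{-1}VH^{-1},\qquad \nu=\nabla\mu(\theta^*),\qquad \sigma^2=\nu^\top W\nu .$$

Norms are Euclidean for vectors and spectral for matrices. The initial point $\theta_0$ is fixed. A random $\theta_0$ independent of the data is covered by conditioning and bounded convergence.

### 2.2 The tree and its $t$-statistic

The tree has levels $0,\ldots,K$. There is one segment at level $0$, and each segment at level $k-1$ has $B_k\ge2$ children. A segment $s$ at level $\#s=k$ performs $n_k$ steps of (1) on its own data. It starts from the last iterate of its parent and continues the parent's sequence of step sizes; the root starts from $\theta_0$. The data are allotted in advance, and $\sum_s n_{\#s}=N$. A *thread* is a path from the root to a leaf. There are $T=B_1\cdots B_K$ threads, and each is an ordinary run of SGD.

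Let $\bar\theta^s$ be the average of the iterates in $s$. Given weights $w_k\ge0$ with sum one, define $\boldsymbol\mu\in\mathbb R^T$ by

$$\boldsymbol\mu_t=\mu\Big(\sum_{s\in t}w_{\#s}\,\bar\theta^s\Big),$$

and let $\bar\mu$ be the mean of its entries. Let $\mathbf 1_s\in\{0,1\}^T$ indicate the threads through $s$, and let $\mathbf 1$ be the all-ones vector. The covariance matrix and standard error of Su and Zhu are

$$\Sigma=\sum_s\frac{w_{\#s}^2N}{n_{\#s}}\,\mathbf 1_s\mathbf 1_s^\top,\qquad
\mathrm{SE}^2=\frac{(\mathbf 1^\top\Sigma\mathbf 1)\,(\boldsymbol\mu-\bar\mu\mathbf 1)^\top\Sigma^{-1}(\boldsymbol\mu-\bar\mu\mathbf 1)}{T^2(T-1)}.\tag{2}$$

### 2.3 Exact coverage probabilities

The first two assumptions are those of Su and Zhu.

**Assumption 1 (The objective).** *The function $f$ is convex and has an $L$-Lipschitz gradient. For some $\delta>0$, the Hessian exists on $\{\|\theta-\theta^*\|\le\delta\}$ and satisfies $\|\nabla^2f(\theta)-H\|\le L'\|\theta-\theta^*\|$ there. The matrix $H$ is positive definite.*

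**Assumption 2 (The noise).** *For some $C,\delta>0$,*

$$\|V(\theta)-V\|\le C\big(\|\theta-\theta^*\|+\|\theta-\theta^*\|^2\big)\ \text{ for all }\theta,\qquad \sup_{\|\theta-\theta^*\|\le\delta}\mathbb E\|\epsilon(\theta,Z)\|^{2+\delta}<\infty .$$

Both survive a decrease of $\delta$, so we use a common $\delta\le1$.

**Assumption 3 (The step sizes).** *The $\gamma_j$ are positive and, with $\eta_j=\gamma_{j+1}^{-1}-\gamma_j^{-1}$,*

$$\sum_{j=1}^\infty\gamma_j^2<\infty,\qquad \eta_j\to0,\qquad \sum_{j=1}^n|\eta_j|\sqrt{\gamma_j}=o(\sqrt n).$$

The standard choice $\gamma_j=c_1(j+c_2)^{-\beta}$ with $1/2<\beta<1$ qualifies, since $\eta_j=O(j^{\beta-1})$ and the last sum is $O(n^{\beta/2})$. So does the wider class allowed in the appendix of Su and Zhu. Indeed, $\gamma_j/\gamma_{j+1}=1+\gamma_j\eta_j$, so Assumption 3 consists of the first, fourth, and fifth of their five conditions.

**Proposition 1.** *Let Assumptions 1–3 hold, and fix $K\ge1$ and $B_1,\ldots,B_K$. Suppose that each $n_k/N$ has a positive limit and that the weights are fixed or convergent. If $\lim w_K>0$ and $\sigma^2>0$, then, as $N\to\infty$,*

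$$\frac{\bar\mu-\mu^*}{\mathrm{SE}}\Longrightarrow t_{T-1}.$$

**Remark 2.** The two positivity conditions are tacit in the original statement, and neither can be dropped. If $w_K=0$, then $\Sigma$ is singular and (2) is undefined. For the other condition, take $f(\theta,z)=\frac12\|\theta-(z,0)\|^2$ on $\mathbb R^2$, with $Z\sim\mathcal N(0,1)$, $\theta_0=0$, and $\mu(a,b)=a^2+b$. Here $\nu\ne0$ but $\sigma^2=0$. The second coordinate of every iterate vanishes, so $\bar\mu-\mu^*\ge0$ and a $t$ limit is impossible. The conditions $\nu\neq0$ and $V\succ0$ suffice for $\sigma^2>0$.

Fix $\alpha\in(0,1)$, and let $q$ be the $1-\alpha/2$ quantile of $t_{T-1}$. The main theorem of Su and Zhu follows at once from Proposition 1.

**Theorem 3 (Confidence intervals).** *In the setting of Proposition 1,*

$$\mathbb P\big(|\bar\mu-\mu^*|\le q\,\mathrm{SE}\big)\to1-\alpha .$$

We also recover their two results on prediction.

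**Theorem 4 (Prediction intervals).** *In the setting of Proposition 1, let $\mu'$ be the HiGrad estimate from an independent copy of the sample. Then*

$$\mathbb P\big(|\bar\mu-\mu'|\le\sqrt2\,q\,\mathrm{SE}\big)\to1-\alpha .$$

*If $w_k=n_kB_1\cdots B_k/N$, the same holds when $\mu'$ is the value of $\mu$ at the average of $N$ ordinary SGD iterates on the independent sample.*

### 2.4 Reduction to one lemma

All of the work lies in the next lemma, which is proved in the appendix. It treats every segment of the tree jointly, including segments on different threads.

**Lemma 5.** *Let Assumptions 1–3 hold, fix $K\ge0$ and $B_1,\ldots,B_K$, and let each $n_k/N$ have a positive limit. Then the vectors $\sqrt{n_{\#s}}\,(\bar\theta^s-\theta^*)$ converge jointly in law to independent $\mathcal N(0,W)$ vectors.*

For $\zeta\in\mathbb R^T$, let $\bar\zeta$ be the mean of its entries and $S(\zeta)^2=\|\zeta-\bar\zeta\mathbf 1\|^2/(T-1)$. We use Student's theorem: if $\zeta\sim\mathcal N(0,I_T)$, then $\bar\zeta$ and $S(\zeta)$ are independent, and $\sqrt T\,\bar\zeta/S(\zeta)\sim t_{T-1}$. The reduction to this theorem is by whitening, as in Su and Zhu.

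**Proof of Proposition 1.** By Lemma 5 and the differentiability of $\mu$,

$$\sqrt N(\boldsymbol\mu-\mu^*\mathbf 1)=\sum_s w_{\#s}\sqrt N\,\nu^\top(\bar\theta^s-\theta^*)\,\mathbf 1_s+o_{\mathbb P}(1)\Longrightarrow\mathcal N(0,\sigma^2\lim\Sigma).$$

The leaves contribute $(w_K^2N/n_K)I_T$ to $\Sigma$, so $\lim\Sigma$ is positive definite. Hence

$$\zeta:=\frac{\sqrt N}{\sigma}\,\Sigma^{-1/2}(\boldsymbol\mu-\mu^*\mathbf 1)\Longrightarrow\mathcal N(0,I_T).$$

Every row of $\Sigma$ sums to $\lambda=\sum_k(w_k^2N/n_k)B_{k+1}\cdots B_K$. Thus $\Sigma^{-1/2}\mathbf 1=\lambda^{-1/2}\mathbf 1$ and $\mathbf 1^\top\Sigma\mathbf 1=\lambda T$, which give

$$\bar\mu-\mu^*=\kappa\sqrt T\,\bar\zeta,\qquad \mathrm{SE}=\kappa\,S(\zeta),\qquad\text{where }\kappa=\sigma\sqrt{\lambda/(NT)}.\tag{3}$$

The pivot is therefore exactly $\sqrt T\,\bar\zeta/S(\zeta)$, and the continuous mapping theorem finishes the proof. ∎

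**Proof of Theorem 4.** The variable $(\mu'-\mu^*)/\kappa$ is independent of $\zeta$ and asymptotically standard normal. In the first case this follows from (3). In the second it follows from Lemma 5 with $K=0$, because the stated weights give $\lambda=T$. By (3) and Student's theorem, $(\bar\mu-\mu')/(\sqrt2\,\mathrm{SE})\Rightarrow t_{T-1}$. ∎

## 3 Extensions

**Asymmetric trees.** The proof of Lemma 5 makes no use of symmetry. The lemma holds for any fixed finite tree whose segments all have length of order $N$.

**Non-convex objectives.** Convexity enters only through inequality (5) below. It can be replaced by the condition $(\theta-\theta^*)^\top\nabla f(\theta)>0$ for $\theta\ne\theta^*$. Inequality (5) then follows from (4) near $\theta^*$, and from compactness on the rest of the ball.

**Vector-valued targets.** Let $\mu$ take values in $\mathbb R^p$ with $p<T$, and suppose its Jacobian $J$ at $\theta^*$ satisfies $JWJ^\top\succ0$. Stack the thread estimates as the rows of $\boldsymbol\mu$. The computation in Section 2.4 shows that $\sqrt N\,\Sigma^{-1/2}(\boldsymbol\mu-\mathbf 1\mu^{*\top})$ has asymptotically i.i.d. $\mathcal N(0,JWJ^\top)$ rows. Hotelling's statistic of these rows thus converges to $T^2_{p,T-1}$, which is the multivariate result of Su and Zhu.

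## 4 Discussion and Future Work

Table 1 compares the two arguments. The original uses ten auxiliary lemmas, three of them quoted from the literature. Ours uses three, all proved below. The only limit theorem behind Lemma 5 is Lévy's: if characteristic functions converge pointwise to the characteristic function of a law, then the laws converge weakly to it. In particular, the Ruppert–Polyak theorem is not assumed. It is the case $K=0$ of Lemma 5.

| Task | Su and Zhu (2023) | This paper |
|---|---|---|
| Localize | Robbins–Siegmund theorem, almost sure convergence, exit times after a late start | Recursion (7), summed |
| Bound the error | Stopped recursion and a lemma on sequences | The same recursion, by induction |
| Linearize | Summation by parts and Kronecker's lemma, with two remainders localized separately | Summation by parts (8) |
| Prove normality | Truncated noise and the martingale central limit theorem | Taylor bound (9), summed |
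| Prove independence | Conditioning on the start of the next segment of a thread | The same sum, over the whole tree |

*Table 1: The steps of the two proofs.*

Our argument says nothing about almost sure convergence of SGD, which the coverage theorem does not need. Each step is an inequality at finite $N$, so letting $R$ grow with $N$ may give a rate for the coverage error under these local assumptions. We have not pursued this.

## Appendix A. Proofs

Translate so that $\theta^*=0$, and put $r(\theta)=\nabla f(\theta)-H\theta$. There is a constant $C_0$ such that, for all $\theta$,

$$\mathbb E\|g(\theta,Z)\|^2\le C_0(1+\|\theta\|^2),\qquad \|r(\theta)\|\le C_0\|\theta\|^2.\tag{4}$$

The first bound holds because its left side equals $\|\nabla f(\theta)\|^2+\operatorname{tr}V(\theta)$. For the second, the mean value inequality gives $\|r(\theta)\|\le L'\|\theta\|^2$ when $\|\theta\|\le\delta$, and otherwise $\|r(\theta)\|\le2L\|\theta\|\le2L\|\theta\|^2/\delta$.

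Fix $R>\|\theta_0\|$. There is $\rho=\rho(R)>0$ such that

$$\theta^\top\nabla f(\theta)\ge\rho\|\theta\|^2\qquad\text{for }\|\theta\|\le R.\tag{5}$$

Indeed, for $0<h\le1$, convexity and (4) give

$$\theta^\top\nabla f(\theta)\ge\theta^\top\nabla f(h\theta)\ge h\big(\lambda_{\min}(H)-C_0hR\big)\|\theta\|^2,$$

and we take $h$ small. Constants hidden in $\lesssim$ may depend on $R$, but not on $N$ or on the step.

### A.1 Proof of Lemma 5

The *reset chain* starts from $y_0=\theta_0$ and uses the same data as SGD:

$$y_j^+=y_{j-1}-\gamma_j\,g(y_{j-1},Z_j),\qquad
y_j=\begin{cases}y_j^+&\text{if }\|y_j^+\|\le R,\\ 0&\text{otherwise (a reset).}\end{cases}\tag{6}$$

It always lies in the ball of radius $R$, and it equals $\theta_j$ before the first reset. Its noise is $\epsilon_j=\epsilon(y_{j-1},Z_j)$.

We also run (6) on the tree, so that every thread is a reset chain. Write $\epsilon^s_1,\ldots,\epsilon^s_{n_{\#s}}$ for its noise in segment $s$, and define the stacked vectors

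$$X=\big(\sqrt{n_{\#s}}\,H\bar\theta^s\big)_s,\qquad U=\Big(\frac1{\sqrt{n_{\#s}}}\sum_j\epsilon_j^s\Big)_s .$$

Note that $X$ is built from the original iterates and does not depend on $R$. We need three lemmas, the first two of which concern a single chain.

**Lemma 6 (Resets are rare and the error is small).** *The probability that (6) ever resets is at most $M/R^2$, where $M$ does not depend on $R$. Moreover, $\mathbb E\|y_{j-1}\|^2+\mathbb E\|y_j\|^2\lesssim\gamma_j$.*

**Lemma 7 (Linearization).** *Let $G_n$ be the event that there is no reset in steps $1,\ldots,n$. Then*

$$\mathbb E\Big[\Big\|\sum_{j=1}^n(H\theta_j+\epsilon_j)\Big\|;\,G_n\Big]=o(\sqrt n).$$

**Lemma 8 (Normality of the noise).** *For every fixed $v=(v_s)_s$,*

$$\mathbb E\,e^{iv^\top U}\to\Phi(v):=\exp\Big(-\frac12\sum_sv_s^\top Vv_s\Big).$$

Granting these for now, let $G$ be the event that no reset occurs in the tree. Lemma 6 gives $\mathbb P(G^c)\le TM/R^2$. A sum over a segment is a difference of two partial sums along a thread, and $n_{\#s}\asymp N$. Hence Lemma 7 gives $\mathbb E[\|X+U\|;G]\to0$. Now

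$$\big|\mathbb E\,e^{iv^\top X}-\mathbb E\,e^{-iv^\top U}\big|\le\|v\|\,\mathbb E[\|X+U\|;G]+2\,\mathbb P(G^c),$$

so Lemma 8 yields

$$\limsup_{N\to\infty}\big|\mathbb E\,e^{iv^\top X}-\Phi(v)\big|\le\frac{2TM}{R^2}.$$

The left side does not depend on $R$, so it is zero. Thus the blocks of $X$ converge to independent $\mathcal N(0,V)$ vectors. Multiplying each block by $H^{-1}$ proves Lemma 5. ∎

### A.2 Proof of Lemma 6

Let $a_j=\mathbb E\|y_j\|^2$, and let $p_j$ be the probability of a reset at step $j$. A reset lowers the squared norm by at least $R^2$. Expanding the square and using (4) and (5), we obtain

$$a_j+R^2p_j\;\le\;\mathbb E\|y_j^+\|^2\;\le\;(1-2\rho\gamma_j)\,a_{j-1}+C_0\gamma_j^2(1+a_{j-1}).\tag{7}$$

Both claims come from this inequality.

First discard the term containing $\rho$. The quantity $b_j=1+a_j+R^2(p_1+\cdots+p_j)$ then satisfies $b_j\le(1+C_0\gamma_j^2)b_{j-1}$, so

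$$b_j\le M:=(1+\|\theta_0\|^2)\exp\Big(C_0\sum_{l\ge1}\gamma_l^2\Big).$$

Hence $\sum_jp_j\le M/R^2$, which proves the first claim. Also $1+a_j\le M$.

Next discard $p_j$. Choose $j_0$ so that $2\rho\gamma_j\le1$ and $\eta_j\le\rho$ for $j\ge j_0$. Choose $A\ge C_0M/\rho$ so that $a_{j-1}\le A\gamma_j$ for $j\le j_0$. If $a_{j-1}\le A\gamma_j$ for some $j\ge j_0$, then (7) gives

$$a_j\le A\gamma_j(1-\rho\gamma_j)\le\frac{A}{\gamma_j^{-1}+\rho}\le A\gamma_{j+1}.$$

By induction, $a_{j-1}\le A\gamma_j$ for all $j$. The display also shows that $a_j\le A\gamma_j$ for $j\ge j_0$. ∎

### A.3 Proof of Lemma 7

On $G_n$, for $j\le n$, we have $\theta_j=y_j$ and $(y_{j-1}-y_j)/\gamma_j=Hy_{j-1}+r(y_{j-1})+\epsilon_j$. With $u_j=(\gamma_{j+1}^{-1}I-H)y_j$, this reads

$$H\theta_j+\epsilon_j=u_{j-1}-u_j+\eta_jy_j-r(y_{j-1}).\tag{8}$$

Sum over $j\le n$, so that the $u_j$ telescope. By (4) and Lemma 6, the expectation in the lemma is at most

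$$\|u_0\|+\mathbb E\|u_n\|+\sum_{j=1}^n\big(|\eta_j|\,\mathbb E\|y_j\|+C_0a_{j-1}\big)\;\lesssim\;1+\gamma_{n+1}^{-1/2}+\sum_{j=1}^n|\eta_j|\sqrt{\gamma_j}+\sum_{j=1}^n\gamma_j .$$

For $\gamma_j=c_1(j+c_2)^{-\beta}$, this is $O(n^{\beta/2}+n^{1-\beta})=o(\sqrt n)$.

For general step sizes, $\gamma_{n+1}^{-1}=\gamma_1^{-1}+\sum_{j\le n}\eta_j=o(n)$, and the first sum is $o(\sqrt n)$ by assumption. For every $m$, Cauchy–Schwarz bounds the second sum by $\sum_{j\le m}\gamma_j+(n\sum_{j>m}\gamma_j^2)^{1/2}$, so it too is $o(\sqrt n)$. ∎

### A.4 Proof of Lemma 8

We first bound the effect of one update. For $\|\theta\|\le R$ and $\|\xi\|\le1$,

$$\Big|\mathbb E\,e^{i\xi^\top\epsilon(\theta,Z)}-e^{-\xi^\top V\xi/2}\Big|\lesssim\|\xi\|^2\big(\|\theta\|+\|\xi\|^\delta\big).\tag{9}$$

Suppose $\|\theta\|\le\delta$. The noise is centered, and for real $x$,

$$|e^{ix}-1-ix+x^2/2|\le\min(x^2,|x|^3)\le|x|^{2+\delta}.$$

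The two terms on the left of (9) therefore equal $1-\xi^\top V(\theta)\xi/2$ and $1-\xi^\top V\xi/2$, up to $O(\|\xi\|^{2+\delta})$. Since $\|V(\theta)-V\|\lesssim\|\theta\|$, the bound follows. If instead $\delta<\|\theta\|\le R$, then both terms are $1+O(\|\xi\|^2)$ because $V(\theta)$ is bounded. The bound follows from $1<\|\theta\|/\delta$.

Number the $N$ updates of the tree $l=1,\ldots,N$, in any fixed order in which they can be executed. Let $y_{(l)}$ be the input of update $l$ and $\epsilon_{(l)}$ its noise. Put $\xi_l=v_s/\sqrt{n_{\#s}}$ if that update lies in segment $s$. Then $\|\xi_l\|\lesssim N^{-1/2}$ and $v^\top U=\sum_l\xi_l^\top\epsilon_{(l)}$. Define

$$\phi_l=\mathbb E\exp\Big(i\sum_{m\le l}\xi_m^\top\epsilon_{(m)}\Big),\qquad\phi_0=1 .$$

The data used before update $l$ determine $y_{(l)}$ and all earlier noise, and the datum of update $l$ is independent of them. Conditioning on those data and applying (9) gives, for large $N$,

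$$\big|\phi_l-e^{-\xi_l^\top V\xi_l/2}\,\phi_{l-1}\big|\lesssim\frac1N\big(\mathbb E\|y_{(l)}\|+N^{-\delta/2}\big).$$

The Gaussian factors lie in $(0,1]$ and their product is $\Phi(v)$, so $|\phi_N-\Phi(v)|$ is at most the sum of these errors. For each $j$, at most $T$ updates are the $j$th step of a thread, and each of them has $\mathbb E\|y_{(l)}\|\lesssim\sqrt{\gamma_j}$ by Lemma 6. Since $\gamma_j\to0$,

$$\big|\mathbb E\,e^{iv^\top U}-\Phi(v)\big|\lesssim\frac TN\sum_{j=1}^N\sqrt{\gamma_j}+N^{-\delta/2}\to0 .\qquad∎$$
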